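\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\dist}{\operatorname{dist}}

\title{How Wide Must a Graph Neural Network Be\\ to Generate Every Permutation-Compatible Function?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We settle this question up to a factor of two and an additive constant. Fereydounian, Hassani and Karbasi showed that three rounds of all-pairs message passing generate every permutation-compatible function of a weighted graph with $n$ nodes and distinct features in $\R^d$. Their construction and its later refinements store the whole graph at each node, which takes $\Omega(n^2+nd)$ continuous coordinates. We show that: (i) width $n+2d$ suffices at the same depth, exactly and without any compactness assumption, with continuous messages whenever the target is continuous; (ii) if the non-integer weights form a graph of maximum average degree at most $\kappa$, then width $2d+\kappa+2$ suffices, independently of $n$; (iii) depth three is optimal, and for vector-valued targets no depth allows a width below half of these bounds, minus one; (iv) if features may repeat, there is a scalar function that a three-layer network generates but that needs depth times width $\Omega(n^2)$, so identifiers reduce its width at fixed depth from quadratic to linear. The upper bounds come from a Kolmogorov-type representation theorem whose inner sums are shared out among the nodes. On the class of all weighted graphs with distinct features, its number of terms per node is exactly optimal.
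\end{abstract}

\section{Introduction}\label{sec:intro}

A graph neural network (GNN) keeps a state vector at every node and updates it by summing messages from the other nodes. When nodes may look alike, its power is limited by the Weisfeiler--Lehman test \cite{xu,morris}. Fereydounian, Hassani and Karbasi \cite{fhk} studied GNNs on complete graphs with real edge weights, and showed that this limitation disappears once the node features are distinct. Three layers then generate every \emph{permutation-compatible} function, that is, every function that commutes with relabeling the nodes \cite[Theorem 3.4]{fhk}.

It remains to ask how large the states must be. We call their dimension the \emph{width}. The question is meaningful only for continuous messages, since a discontinuous encoding can store any finite multiset of vectors in one real number. The proof in \cite{fhk} gives each node a state that determines the entire graph, and then applies an outer function to it. By invariance of domain, a continuous state of this kind has at least $nd+\binom n2$ coordinates. No improvement of the encoder can therefore lead to subquadratic width.

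In this paper we pass this barrier with a construction in which no node has to store the graph. Kolmogorov's superposition theorem writes a function of $N$ variables as a sum of $2N+1$ terms, each depending on a single number. We let every node compute a $1/n$ share of these numbers and let the last layer add up the terms. The difficulty is that all nodes run the same rule, and their features range over a continuum that cannot in general be ordered continuously. The shares therefore cannot be assigned by node index.

\textbf{Contributions.} The results are as follows.
\begin{enumerate}
\item Every permutation-compatible function on graphs with distinct features is generated at depth three and width $n+2d$ (Theorem~\ref{thm:suff}). The first two layers are continuous and do not depend on the target. The third is continuous if the target is.
\item More generally, the width is governed by the number of real parameters \emph{per node}. For every $n$, width $2d+2$ suffices on unweighted graphs with distinct real features, and width $2d+8$ suffices on planar graphs with real weights and distinct real features.
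\item The depth is optimal, and the width is at most $2m+2$, where $m$ is the least width that serves all targets at any depth (Theorem~\ref{thm:nec}). At fixed depth, even the weighted triangle count needs width $\Omega(n)$.
\item The underlying representation theorem uses $n+2d$ terms per node, and $n+2d-1$ do not suffice (Theorem~\ref{thm:rep}).
\item Distinct features are needed for linear width, even for functions that GNNs generate without them (Theorem~\ref{thm:repeat}). Appending one scalar identifier to each node restores linear width (Corollary~\ref{cor:aug}).
\end{enumerate}

\subsection{Related Work}

The basis function of \cite{fhk} nests two multiset encoders and has dimension $\Theta(n^3d^4)$. Tabaghi and Wang \cite{tw} observed that the encoder used there is not injective on all multisets. They gave encoders of dimension $2kD$ for $k$ vectors in $\R^D$, and nesting two encoders of this size gives width $O(n^2d)$. Dym and Gortler \cite{dg} and Amir et al.\ \cite{amir} showed that about twice as many generic invariants as there are input parameters separate all inputs. In our setting this count is of order $n^2+nd$. For unweighted graphs, the same method gives networks of width $2nd+2$ that match the Weisfeiler--Lehman test \cite{fsw}. To our knowledge these are the best earlier bounds, and all of them aim at an injective encoding of the input in one vector. On graphs with distinct features, our widths are smaller by a factor of order $n$.

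For architectures that pool a set into one latent vector, the dimension must grow with $n$ \cite{wagstaff,syed}. The case $W=0$ of Theorem~\ref{thm:suff} shows that, for sets of distinct points, this growth disappears when each point keeps its own state. Universality with identifiers or random features has also been proved in the senses of computability \cite{loukas} and of approximation in probability \cite{gonon}. Trade-offs between depth and width are known for GNNs \cite{loukas,cui} and for transformers on graphs \cite{yehudai}, where quadratic width is the general upper bound. Those lower bounds count bits, whereas ours allow unlimited precision and assume continuity.

\textbf{Sources of the methods.} The shifted grids and the iterative construction of the outer function are due to Kolmogorov \cite{kolmogorov}; see also Ostrand \cite{ostrand}. We use the Baire-category form of the argument, as in Kahane \cite{kahane}. The optimality of $2N+1$ terms is Sternfeld's theorem \cite{sternfeld}, and the passage from continuous to arbitrary targets follows an idea of Ismailov \cite{ismailov}. Our first layer uses a dimension count in the style of \cite{bce,dg}. A discrete analogue, the recovery of a sparse graph from one short sketch per node, appears in \cite{becker}. The lower bounds combine the Borsuk--Ulam theorem, applied to set functions in \cite{wagstaff,syed}, with cut-and-paste arguments from communication complexity \cite{kn}; see \cite{abelson} for smooth protocols. The main new step is Proposition~\ref{prop:sep}, which shares the inner sums among the nodes equivariantly and without loss in their number.

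\section{Preliminaries}\label{sec:pre}

Fix $n\ge2$ and $d\ge1$. We write $[n]=\{1,\dots,n\}$, $|\cdot|$ for the Euclidean norm, and $e_1$ for the first unit vector of $\R^d$. The Banach space of bounded continuous maps from $A$ to $\R^k$, with the supremum norm, is $C_b(A;\R^k)$. Graphs, graph functions and GNNs are as in \cite{fhk}.

\begin{definition}[Graphs]
A graph $G=(W,X)$ consists of real weights $w_{i,j}=w_{j,i}$ for distinct $i,j\in[n]$, and features $x_1,\dots,x_n\in\R^d$. These graphs form a Euclidean space $\G_{n,d}$. Those with pairwise distinct features form the open subset $\tilde\G_{n,d}$. For $\pi\in S_n$, the \emph{relabeling} $G^\pi$ has weights $w_{\pi(i),\pi(j)}$ and features $x_{\pi(i)}$. We put $\dist(G,G')=\min_\pi|G^\pi-G'|$.
\end{definition}

\begin{definition}[The classes $\Omega_\kappa$]
For an integer $0\le\kappa\le n-1$, let $\Omega_\kappa$ consist of the graphs in $\tilde\G_{n,d}$ in which, for every $r$, any $r$ nodes span at most $\kappa r/2$ edges of non-integer weight.
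\end{definition}

\begin{example}
The class $\Omega_{n-1}$ is all of $\tilde\G_{n,d}$, the domain considered in \cite{fhk}. Among graphs with distinct features, $\Omega_0$ contains the unweighted ones, whose weights are $0$ or $1$. The class $\Omega_\kappa$ contains those whose nonzero weights form a graph of maximum degree at most $\kappa$, and $\Omega_{\min(6,n-1)}$ contains those whose nonzero weights form a planar graph.
\end{example}

\begin{definition}[Permutation compatibility]
Let $\Omega\subseteq\G_{n,d}$ be closed under relabeling. A \emph{graph function} on $\Omega$ is a tuple $F=(f_1,\dots,f_n)$ of maps $f_i:\Omega\to\R^{d'}$, for some $d'$. It is \emph{permutation compatible} if $f_{\pi(i)}(G)=f_i(G^\pi)$ for all $i$, $\pi$ and $G$. A single map $f$ on $\Omega$ is \emph{invariant} if $f(G^\pi)=f(G)$ for all $\pi$ and $G$.
\end{definition}

\begin{example}
The \emph{triangle function} $T$ assigns to every node the number $\sum_{a<b<c}w_{a,b}w_{b,c}w_{a,c}$. It is permutation compatible.
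\end{example}

\begin{definition}[GNN]
A GNN of \emph{depth} $L\ge1$ is given by message functions $\phi_1,\dots,\phi_L$ with values in Euclidean spaces. Its states are
\[
h_i^{(0)}=x_i,\qquad h_i^{(k)}=\sum_{j\ne i}\phi_k\bigl(h_i^{(k-1)},h_j^{(k-1)},w_{i,j}\bigr),
\]
and we write $H^{(k)}=(h_1^{(k)},\dots,h_n^{(k)})$. Its \emph{width} is the largest dimension of $h_i^{(k)}$ over $1\le k<L$, and is $0$ if $L=1$. It \emph{generates} $F$ on $\Omega$ if $H^{(L)}=F$ there. It is \emph{continuous on $\Omega$} if each $\phi_k$ is continuous on an open set containing all the triples at which it is evaluated for inputs from $\Omega$.
\end{definition}

Every $H^{(k)}$ is permutation compatible \cite[Theorem 3.2]{fhk}.

\section{Main Results}\label{sec:main}

We begin with the resources that a GNN needs in order to generate all permutation-compatible functions.

\begin{theorem}[Necessity]\label{thm:nec}
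Let $0\le\kappa\le n-1$.
\begin{enumerate}[(i)]
\item If $n\ge4$, no GNN of depth at most two generates $T$ on $\Omega_\kappa$.
\item If $n\ge3$, there is a vector-valued polynomial permutation-compatible function such that every continuous GNN generating it on $\Omega_\kappa$, of any depth, has width at least
\[
d+\tfrac12\min(\kappa,n-2).
\]
\item If a continuous GNN of depth $L$ and width $m$ generates $T$ on $\Omega_\kappa$, then $4(L-1)m\ge\lfloor(\kappa+1)/3\rfloor$.
\end{enumerate}
In each case there are a compact set $K\subseteq\Omega_\kappa$ and an $\varepsilon>0$ such that the statement also holds for GNNs that only approximate the function within $\varepsilon$ on $K$.
\end{theorem}

Our main theorem attains depth three with a width that is twice the bound in (ii), plus two.

\begin{theorem}[Sufficiency with small width]\label{thm:suff}
Let $0\le\kappa\le n-1$. There are message functions $\phi_1,\phi_2$, depending only on $n,d,\kappa$, whose values have dimension at most
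\[
2d+\min(\kappa+2,\,n),
\]
with the following property. For every permutation-compatible $F$ on $\Omega_\kappa$, of any output dimension, there is a $\phi_3$ such that $H^{(3)}(G)=F(G)$ for all $G\in\Omega_\kappa$.

The function $\phi_1(x,x',w)$ is rational and has no pole where $x\ne x'$. The function $\phi_2$ is continuous everywhere. If $F$ is continuous on $\Omega_\kappa$, then $\phi_3$ can be chosen continuous everywhere.
\end{theorem}

Taking $\kappa=n-1$, the least width at which continuous GNNs generate every continuous permutation-compatible function on $\tilde\G_{n,d}$ lies between $\frac12(n+2d)-1$ and $n+2d$, for $n\ge3$. For scalar targets, fixed $d$ and any fixed depth $L\ge3$, the least width with at most $L$ layers is $\Theta(n)$.

\begin{remark}
Some singularity is unavoidable. If all messages were continuous everywhere, the identity $H^{(3)}=T$ would extend from $\tilde\G_{n,d}$ to its closure $\G_{n,d}$. But when all features are equal, a GNN gives the same outputs on the hexagon as on two disjoint triangles.
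\end{remark}

The bound on the state dimension carries over to messages computed by multi-layer perceptrons (MLPs). We make no claim about the size of these MLPs.

\begin{corollary}\label{cor:mlp}
On any compact subset of $\Omega_\kappa$, every continuous permutation-compatible function on $\Omega_\kappa$ is a uniform limit of GNNs of depth three and width at most $2d+\min(\kappa+2,n)$ whose message functions are ReLU MLPs.
\end{corollary}

\subsection{A Distributed Representation and Proof Sketch}\label{sec:sketch}

The proof of Theorem~\ref{thm:suff} has four steps. We state them here and prove them in the appendices. Put
\[
p=d+\min(\kappa+1,\lceil n/2\rceil),\qquad D=d+p+1,\qquad Q=2d+\kappa+1,\qquad N=nd+\frac{\kappa n}2 .
\]
The two hidden states will have dimensions $D$ and $Q$. Both are at most $2d+\min(\kappa+2,n)$, because $\lceil n/2\rceil+1\le n$ and $\kappa+1\le n$. A graph in $\Omega_\kappa$ has at most $N$ non-integer entries, and
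\begin{equation}\label{eq:count}
2N=n(Q-1).
\end{equation}

\noindent\textbf{(i) Turning the graph into a point cloud.} Given a map $\nu:\R^d\times\R^d\to\R^p$, let
\begin{equation}\label{eq:phi1}
\phi_1(x,x',w)=\Bigl(\frac{x}{n-1},\ w\,\nu(x,x'),\ 1+|x'|^2+w^2+|x-x'|^{-2}\Bigr)\in\R^D .
\end{equation}
We write the resulting state of node $j$ as $z_j=(x_j,u_j,\lambda_j)$, and put $\Lambda=\sum_j\lambda_j$. The state $z_j$ need not determine the weights at $j$. However, every edge is seen from both of its ends, and the states together determine the graph.

\begin{proposition}\label{prop:cloud}
There is a polynomial map $\nu$ for which $G\mapsto(z_1(G),\dots,z_n(G))$ is injective on $\Omega_\kappa$.
\end{proposition}

We fix such a $\nu$ from now on.

\medskip
\noindent\textbf{(ii) Constructing a distributed basis function.} Let $\mathcal U$ be the open unit ball of $C_b(\R^D\times\R^D;\R^Q)$. For $\eta\in\mathcal U$, $z=(x,u,\lambda)$ and $z'=(x',u',\lambda')$, define
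\begin{equation}\label{eq:psi}
\psi^\eta(z,z')=\Bigl(\frac{x}{n-1},\ \frac{\lambda}{n-1}+\lambda',\ 0,\dots,0\Bigr)+\frac{\eta(z,z')}{2(n-1)\max(\lambda,1)},
\qquad
\beta^\eta_j(G)=\sum_{l\ne j}\psi^\eta(z_j,z_l).
\end{equation}
Since $\lambda_j\ge1$, every choice of $\eta$ gives
\begin{equation}\label{eq:near}
\bigl|\beta_j^\eta(G)-(x_j,\Lambda,0,\dots,0)\bigr|<\frac1{2\lambda_j}\le\frac12 .
\end{equation}
We call a pair $(j,q)\in[n]\times[Q]$ a \emph{slot}. It holds the $q$-th coordinate $\beta^\eta_{j,q}$ of $\beta_j^\eta$. The aim is that, at every scale, each of a majority of the slots locates the graph up to that scale.

\begin{definition}\label{def:sep}
Let $K\subseteq\Omega_\kappa$ be nonempty, compact and closed under relabeling, and let $\varepsilon>0$. We say that $\eta$ is \emph{$(K,\varepsilon)$-separating} if there are pairwise disjoint compact intervals $I_1,\dots,I_M$ and graphs $G_1,\dots,G_M\in K$ such that, for every $G\in K$, all but at most $N$ slots are good. Here $(j,q)$ is \emph{good} for $G$ if, for some $a$,
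\[
\beta^\eta_{j,q}(G)\in\operatorname{int}I_a\quad\text{and}\quad\dist(G,G_a)<\varepsilon .
\]
\end{definition}

\begin{proposition}\label{prop:sep}
For all such $K$ and $\varepsilon$, the $(K,\varepsilon)$-separating functions form an open dense subset of $\mathcal U$.
\end{proposition}

In the proof, slot $(j,q)$ rounds the whole point cloud on a grid selected by $q$ and by a small cube containing $x_j$. Distinct features select distinct grids. A slot can fail only if some coordinate is close to a wall of its cube or grid. We place the grid walls at algebraically independent positions, so that each wall that is hit uses up one of the $N$ free parameters of the graph.

\medskip
\noindent\textbf{(iii) Representing invariant functions.} By \eqref{eq:count}, the good slots outnumber the others. Kolmogorov's iteration then gives the following theorem.

\begin{theorem}[Representation theorem]\label{thm:rep}
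There is an $\eta\in\mathcal U$ such that $\beta=\beta^\eta$ has the following property. For every real Banach space $E$, every continuous invariant $f:\Omega_\kappa\to E$ and every compact $K\subseteq\Omega_\kappa$, there is a continuous $g:\R\to E$ with
\begin{equation}\label{eq:rep}
f(G)=\sum_{j=1}^n\sum_{q=1}^{Q}g\bigl(\beta_{j,q}(G)\bigr)\qquad\text{for all }G\in K .
\end{equation}
If $\kappa n$ is even, and in particular if $\kappa=n-1$, then no continuous map $\Omega_\kappa\to(\R^{Q'})^n$ with $Q'<Q$ has this property, even for $E=\R$.
\end{theorem}

\noindent\textbf{(iv) Constructing the GNN.} We take $\phi_2=\psi^\eta$, and the third layer forms the sum \eqref{eq:rep}. Two points remain, and \eqref{eq:near} settles both at no cost in width. First, node $i$ must output its own value $f_i$. The first $d$ coordinates of $\beta_i$ are close enough to $x_i$ to identify the node, so we apply \eqref{eq:rep} to an invariant, function-valued lookup table of all the outputs. Second, $\Omega_\kappa$ is not compact. The next coordinate of $\beta_i$ is close to $\Lambda$, which tells node $i$ a compact set containing the graph.

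\section{Feature Augmentation at Linear Width}\label{sec:aug}

Graphs with repeated features, and functions that depend on node labels, are treated in \cite[Theorems 3.5 and 4.1]{fhk} by appending identifiers to the features. Both results hold with linear width.

\begin{corollary}\label{cor:aug}
Let $F$ be a graph function on $\G_{n,d}$, and replace each feature $x_i$ by $(x_i,y_i)$ with $y_i\in\R$. Suppose that either
\begin{enumerate}[(i)]
\item $F$ is permutation compatible and the $y_i$ are arbitrary distinct numbers, or
\item $F$ is arbitrary and $y_i=i$.
\end{enumerate}
Then a single GNN of depth three and width at most $n+2d+2$ outputs $F(W,X)$ on all such augmented inputs. It is continuous on them if $F$ is continuous.
\end{corollary}

For example, the minimum cut of a weighted graph is generated exactly by a continuous three-layer GNN of width $O(n+d)$ with any distinct identifiers.

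\section{Distinct Versus Repeated Features}\label{sec:repeat}

Identifiers are usually introduced to reach functions that a GNN cannot otherwise generate. The next theorem shows that they also make some functions much cheaper that are already within reach.

\begin{theorem}\label{thm:repeat}
Let $n\ge10$ and $k=\lfloor(n-2)/8\rfloor$. There is a scalar graph function $F$ on $\G_{n,d}$ with the following properties.
\begin{enumerate}[(i)]
\item A GNN with polynomial messages, depth three and width $\max(d+4k,4k^2)$ generates $F$ on $\G_{n,d}$.
\item There is a compact $K\subseteq\G_{n,d}$ such that every GNN of depth $L$ and width $m$ that is continuous on $K$ and approximates $F$ there with error less than $2$ satisfies $(L-1)m\ge4k^2-1$.
\end{enumerate}
\end{theorem}

For fixed $d$ and depth three, this function therefore needs width $\Theta(n^2)$ without identifiers. With them it needs at most $n+2d+2$, by Corollary~\ref{cor:aug}.

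\section*{Conclusion}

On graphs with distinct features, the width needed to generate every continuous permutation-compatible function is proportional to the number of real parameters per node, and three layers attain it. The construction is an existence proof. Like Kolmogorov's, it uses exact real arithmetic and gives no smoothness of the messages. We have not closed the factor of two between Theorems~\ref{thm:nec}(ii) and \ref{thm:suff}, and we do not determine the full depth--width trade-off for scalar targets.

\begin{thebibliography}{99}
\bibitem{abelson} H. Abelson. Lower bounds on information transfer in distributed computations. \emph{J. ACM} 27, 1980.
\bibitem{amir} T. Amir, S. J. Gortler, I. Avni, R. Ravina and N. Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. \emph{NeurIPS}, 2023. arXiv:2306.06529.
\bibitem{bce} R. Balan, P. Casazza and D. Edidin. On signal reconstruction without phase. \emph{Appl. Comput. Harmon. Anal.} 20, 2006.
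\bibitem{becker} F. Becker, M. Matamala, N. Nisse, I. Rapaport, K. Suchan and I. Todinca. Adding a referee to an interconnection network: what can(not) be computed in one round. \emph{IPDPS}, 2011.
\bibitem{cui} G. Cui, Y. Guo, Z. Wei and H.-H. Su. How hard is it for message-passing GNNs to simulate one step of the Weisfeiler-Lehman test? arXiv:2410.01308.
\bibitem{dg} N. Dym and S. J. Gortler. Low dimensional invariant embeddings for universal geometric learning. arXiv:2205.02956.
\bibitem{fhk} M. Fereydounian, H. Hassani and A. Karbasi. What functions can graph neural networks generate? arXiv:2202.08833.
\bibitem{gonon} L. Gonon, T. Meyer-Brandis and N. Weber. Universality and approximation rates of graph neural networks with random features. arXiv:2607.26699.
\bibitem{ismailov} V. E. Ismailov. A three layer neural network can represent any multivariate function. \emph{J. Math. Anal. Appl.} 523, 2023.
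\bibitem{kahane} J.-P. Kahane. Sur le th\'eor\`eme de superposition de Kolmogorov. \emph{J. Approx. Theory} 13, 1975.
\bibitem{kolmogorov} A. N. Kolmogorov. On the representation of continuous functions of several variables by superposition of continuous functions of one variable and addition. \emph{Dokl. Akad. Nauk SSSR} 114, 1957.
\bibitem{kn} E. Kushilevitz and N. Nisan. \emph{Communication Complexity}. Cambridge University Press, 1997.
\bibitem{leshno} M. Leshno, V. Ya. Lin, A. Pinkus and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. \emph{Neural Networks} 6, 1993.
\bibitem{loukas} A. Loukas. What graph neural networks cannot learn: depth vs width. \emph{ICLR}, 2020. arXiv:1907.03199.
\bibitem{matousek} J. Matou\v sek. \emph{Using the Borsuk--Ulam Theorem}. Springer, 2003.
\bibitem{morris} C. Morris, M. Ritzert, M. Fey, W. L. Hamilton, J. E. Lenssen, G. Rattan and M. Grohe. Weisfeiler and Leman go neural: higher-order graph neural networks. \emph{AAAI}, 2019.
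\bibitem{ostrand} P. A. Ostrand. Dimension of metric spaces and Hilbert's problem 13. \emph{Bull. Amer. Math. Soc.} 71, 1965.
\bibitem{sternfeld} Y. Sternfeld. Dimension, superposition of functions and separation of points, in compact metric spaces. \emph{Israel J. Math.} 50, 1985.
\bibitem{fsw} Y. Sverdlov, Y. Davidson, N. Dym and T. Amir. FSW-GNN: a bi-Lipschitz WL-equivalent graph neural network. arXiv:2410.09118.
\bibitem{syed} A. Syed, A. Nambiar and J. W. Siegel. Embedding dimension lower bounds for universality of Deep Sets and Janossy pooling. arXiv:2605.08377.
\bibitem{tw} P. Tabaghi and Y. Wang. Universal representation of permutation-invariant functions on vectors and tensors. arXiv:2310.13829.
\bibitem{wagstaff} E. Wagstaff, F. B. Fuchs, M. Engelcke, M. A. Osborne and I. Posner. Universal approximation of functions on sets. \emph{J. Mach. Learn. Res.} 23, 2022.
\bibitem{xu} K. Xu, W. Hu, J. Leskovec and S. Jegelka. How powerful are graph neural networks? \emph{ICLR}, 2019.
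\bibitem{yehudai} G. Yehudai, C. Sanford, M. Bechler-Speicher, O. Fischer, R. Gilad-Bachrach and A. Globerson. Depth-width tradeoffs for transformers on graph tasks. \emph{NeurIPS}, 2025. arXiv:2503.01805.
\end{thebibliography}

\newpage
\appendix

\section{Preliminaries for the appendices}\label{app:pre}

Besides the theorems of Baire and Tietze, we use the following two results.

\begin{theorem}[Borsuk--Ulam, see \cite{matousek}]
A continuous map from a sphere in $\R^s$ to $\R^t$, with $t<s$, takes the same value at some pair of antipodal points.
\end{theorem}

\begin{theorem}[Sternfeld \cite{sternfeld}]\label{thm:sternfeld}
Let $C$ be a compact metric space of dimension $s\ge2$, and let $b_1,\dots,b_t:C\to\R$ be continuous. If every continuous real function on $C$ equals $\sum_{a=1}^tg_a\circ b_a$ for some continuous $g_a:\R\to\R$, then $t\ge2s+1$.
\end{theorem}

We also record three elementary facts. First, by \eqref{eq:phi1},
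\begin{equation}\label{eq:lambda}
\lambda_j\ \ge\ 1+|x_j-x_l|^{-2}\ \ge\ \frac{2}{|x_j-x_l|}\qquad(j\ne l).
\end{equation}

Second, the sets
\[
K_R=\{G\in\Omega_\kappa:\Lambda(G)\le R\},\qquad R\in\Z,
\]
are compact and closed under relabeling. Indeed, the condition on $W$ in the definition of $\Omega_\kappa$ describes a finite union of closed sets, in each of which certain weights are required to be integers. The inequality $\Lambda\le R$ bounds all entries and keeps the features uniformly apart. Since $\Lambda$ is continuous, every compact subset of $\Omega_\kappa$ lies in some $K_R$.

Third, $(G^\tau)^\pi=G^{\tau\circ\pi}$. It follows that for any graph function $(f_1,\dots,f_n)$, the \emph{symmetrization}
\begin{equation}\label{eq:sym}
\bar f_i(G)=\sum_{\pi\in S_n}f_{\pi^{-1}(i)}(G^\pi)
\end{equation}
is permutation compatible.

\section{Proof of Theorem~\ref{thm:nec}}

\begin{proof}
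(i) Let $x_i=ie_1$, let $w_{2,3},w_{2,4},w_{3,4}$ range over $\{0,1\}$, and set all other weights to zero. These eight graphs lie in $\Omega_0\subseteq\Omega_\kappa$. The state $h_1^{(1)}$ is the same on all of them, and each $h_j^{(1)}$ depends on at most two of the three variables. So for $L\le2$, the output $h_1^{(L)}$ is a sum of functions of at most two of the variables. Its sum over the eight graphs, with signs $(-1)^{w_{2,3}+w_{2,4}+w_{3,4}}$, is therefore zero. For $T=w_{2,3}w_{2,4}w_{3,4}$ this sum is $-1$. Hence the error is at least $1/8$ on one of the graphs.

\medskip
(ii) Let $P$ be a finite list of generators of the ring of $S_n$-invariant polynomials on $\G_{n,d}$. The invariants of a finite group separate its orbits, so $P(G)=P(G')$ only if $G'$ is a relabeling of $G$. Put $f_i=P$ for all $i$. Depth one is impossible, because $h_1^{(1)}$ does not change when $w_{2,3}$ changes from $0$ to $1$ in a graph whose other weights vanish. So let $L\ge2$, and let $m$ be the width.

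Put $\kappa'=\min(\kappa,n-2)$. On the nodes $2,\dots,n$ there is a simple graph with maximum degree at most $\kappa'$ and $\lfloor\kappa'(n-1)/2\rfloor$ edges. Consider the graphs with arbitrary features whose weights vanish outside these edges. They form a linear space of dimension
\[
s=nd+\lfloor\kappa'(n-1)/2\rfloor .
\]
Let $S$ be the sphere of radius $1/4$ in this space around the graph with $W=0$ and $x_i=ie_1$. On $S$ the first coordinates of $x_1,\dots,x_n$ are strictly increasing. Hence $S\subseteq\Omega_\kappa$, and $P$ is injective on $S$. By compactness, the values of $P$ at antipodal points of $S$ differ by at least some $c>0$.

If $nm<s$, the Borsuk--Ulam theorem gives two antipodal graphs with the same $H^{(L-1)}$. All weights at node $1$ vanish in both, so they have the same $h_1^{(L)}$, and the error is at least $c/2$ on one of them. A smaller error thus forces $nm\ge s$, which gives
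\[
2m\ \ge\ 2d+\frac{\kappa'(n-1)-1}{n}\ =\ 2d+\kappa'-\frac{\kappa'+1}{n}\ >\ 2d+\kappa'-1 .
\]
As $2m$ is an integer, $2m\ge2d+\kappa'$.

\medskip
(iii) Let $k=\lfloor(\kappa+1)/3\rfloor$. We may assume $k\ge1$, so that $3k\le n$ and $2k\le\kappa$. Let $x_i=ie_1$, and name $3k$ of the nodes $a_s,b_s,c_s$, for $s\in[k]$. For $U,V\in\R^{k\times k}$, let $G(U,V)$ have weights
\[
w_{a_s,b_t}=U_{s,t},\qquad w_{a_s,c_t}=V_{s,t},\qquad w_{b_t,c_t}=1,
\]
and zero elsewhere. Each node meets at most $2k$ non-integer weights, so $G(U,V)\in\Omega_\kappa$. The value of $T$ on this graph is $\sum_{s,t}U_{s,t}V_{s,t}$.

For $|U|=1$, let $\Theta(U)$ record the following data from the run on $G(U,U)$, for each layer $1\le\ell<L$: the states of the $3k$ named nodes and, for each $s$, the sum of the messages from $c_1,\dots,c_k$ to $a_s$. The map $\Theta$ is continuous and has at most $4k(L-1)m$ coordinates. Suppose that $4(L-1)m<k$. Then $\Theta(U)=\Theta(-U)$ for some $U$, by the Borsuk--Ulam theorem. Put
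\[
G_+=G(U,U),\qquad G_-=G(-U,-U),\qquad G_0=G(U,-U).
\]

We claim that $H^{(\ell)}$ is the same on these three graphs for $\ell<L$. This is clear for $\ell=0$; assume it for $\ell-1$. An unnamed node has only zero weights, so its new state is the same in all three. A named node has the same new state in $G_+$ and $G_-$, by the choice of $U$. In $G_0$, node $b_t$ has the same weights as in $G_+$, and node $c_t$ has the same weights as in $G_-$, so their new states agree as well. Finally, the messages from $c_1,\dots,c_k$ to $a_s$ in $G_0$ are those of $G_-$, and their sum equals the corresponding sum in $G_+$. All other messages to $a_s$ are those of $G_+$. This proves the claim.

It follows that $b_1$ has the same output on $G_+$ and $G_0$. The values of $T$ there are $1$ and $-1$. So the error is at least $1$ somewhere on the compact set $\{G(U,\pm U):|U|=1\}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:suff}}

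\begin{proof}
Take $\phi_1$ from \eqref{eq:phi1} and $\phi_2(z,z',w)=\psi^\eta(z,z')$, with $\eta$ from Theorem~\ref{thm:rep}. Then $h_j^{(2)}=\beta_j$. The stated dimensions and regularity of $\phi_1$ and $\phi_2$ hold by construction. The function $\phi_3$ will not depend on the weight.

\medskip
\noindent\textbf{Continuous targets.} Let $\xi:[0,\infty)\to[0,1]$ be continuous, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Let $E=C_b(\R^d;\R^{d'})$, and define $\Phi:\Omega_\kappa\to E$ by
\[
\Phi(G)(y)=\sum_{l=1}^n\xi\bigl(\lambda_l\,|y-x_l|\bigr)\,f_l(G).
\]
Relabeling permutes the summands, so $\Phi$ is invariant. The right side is jointly continuous in $(G,y)$. It vanishes for $y$ outside a fixed ball when $G$ ranges over a compact set, because $\lambda_l\ge1$. Hence $\Phi$ is continuous as a map into $E$.

Let $y_i$ consist of the first $d$ coordinates of $\beta_i(G)$, and let $t_i$ be the next coordinate. By \eqref{eq:near}, $\lambda_i|y_i-x_i|<1/2$. For $l\ne i$, \eqref{eq:near} and \eqref{eq:lambda} give $|y_i-x_i|\le|x_i-x_l|/4$, and therefore
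\[
\lambda_l|y_i-x_l|\ \ge\ \tfrac34\lambda_l|x_i-x_l|\ \ge\ \tfrac32 .
\]
Thus
\begin{equation}\label{eq:lookup}
\Phi(G)(y_i)=f_i(G).
\end{equation}

For $R\in\Z$, let $g_R:\R\to E$ be a continuous function representing $\Phi$ on $K_{R+2}$ as in \eqref{eq:rep}. Take $g_R=0$ if that set is empty. Let $\chi_R(t)=\max(0,1-|t-R|)$, so that $\sum_R\chi_R=1$. For $v,v'\in\R^Q$, define
\[
\phi_3(v,v')=\sum_{R\in\Z}\chi_R(v_{d+1})\sum_{q=1}^Q\Bigl(g_R(v'_q)+\frac{g_R(v_q)}{n-1}\Bigr)(v_1,\dots,v_d).
\]
The sum over $R$ is locally finite, and evaluation $E\times\R^d\to\R^{d'}$ is continuous. So $\phi_3$ is continuous everywhere.

If $\chi_R(t_i)\ne0$, then $\Lambda(G)<R+2$ by \eqref{eq:near}, so $G\in K_{R+2}$. Using \eqref{eq:rep} and then \eqref{eq:lookup}, we obtain
\[
h_i^{(3)}=\sum_R\chi_R(t_i)\Bigl(\sum_{j=1}^n\sum_{q=1}^Qg_R(\beta_{j,q}(G))\Bigr)(y_i)=\sum_R\chi_R(t_i)\,\Phi(G)(y_i)=f_i(G).
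\]

\medskip
\noindent\textbf{Arbitrary targets.} Call the pairs $(G,\pi(i))$ and $(G^\pi,i)$ equivalent. A graph function is permutation compatible exactly when $(G,i)\mapsto f_i(G)$ is constant on equivalence classes. Let $\mathcal V$ be the real vector space with one basis vector $[v,v']$ for each $(v,v')\in\R^Q\times\R^Q$, and put
\[
\mu(G,i)=\sum_{j\ne i}[\beta_i(G),\beta_j(G)]\in\mathcal V .
\]
This vector depends only on the class of $(G,i)$. A function $\phi_3(v,v')$ is the same thing as a linear map on $\mathcal V$, and $h_i^{(3)}(G)$ is the value of that map at $\mu(G,i)$.

The vectors of distinct classes are linearly independent. To see this, take pairwise inequivalent pairs $(G_1,i_1),\dots,(G_r,i_r)$. Let $f_{i_1}$ be a continuous real function that equals $1$ at $G_1$ and vanishes at every other graph among the relabelings of $G_1,\dots,G_r$. Let $f_i=0$ for $i\ne i_1$. The symmetrization \eqref{eq:sym} is continuous and permutation compatible. It is nonzero at $(G_1,i_1)$ and zero at the other pairs. By the first part, some linear functional is nonzero at $\mu(G_1,i_1)$ and zero at the other $\mu(G_a,i_a)$. The same applies to each pair, which proves independence.

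Now let $F$ be any permutation-compatible function. By independence, the assignment $\mu(G,i)\mapsto f_i(G)$ extends to a linear map $\mathcal V\to\R^{d'}$. This map is the required $\phi_3$.
\end{proof}

\section{Proof of Corollary~\ref{cor:mlp}}

\begin{proof}
Take the GNN of Theorem~\ref{thm:suff}. For inputs from a compact set $K$, the triples at which $\phi_k$ is evaluated form a compact set, and $\phi_k$ is uniformly continuous on a compact neighborhood $C_k$ of it. ReLU MLPs are uniformly dense in the continuous functions on $C_k$ \cite{leshno}. Let MLPs converge to $\phi_k$ uniformly on $C_k$, for $k=1,2,3$. If the states of layer $k-1$ converge uniformly on $K$, then the arguments of layer $k$ eventually lie in $C_k$, and its states converge uniformly too. The claim follows by induction on $k$.
\end{proof}

\section{Proof of Proposition~\ref{prop:cloud}}

\begin{proof}
Let $\mathcal P$ be the vector space of polynomial maps $\R^d\times\R^d\to\R^p$ of degree at most $2n-2$. For distinct $x_1,\dots,x_r$ with $r\le n$, the values $\nu(x_i,x_j)$ of a map $\nu\in\mathcal P$ can be prescribed arbitrarily. Indeed, there are polynomials $P_i$ of degree at most $r-1$ with $P_i(x_j)=\delta_{i,j}$, and one can use the products $P_i(x)P_j(x')$.

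Fix $r$ with $2\le r\le n$. Choose at most $\kappa r$ positions above the diagonal of an $r\times r$ matrix, and prescribe an integer at every other position above the diagonal. Let $\mathcal M$ be the set of tuples $(x_1,\dots,x_r,V)$ in which the $x_i$ are distinct and $V$ is symmetric, has zero diagonal, has the prescribed entries, and has no zero row. There are countably many such sets $\mathcal M$. Each is open in an affine space of dimension at most
\[
rd+\min\Bigl(\kappa r,\frac{r(r-1)}2\Bigr)<rp .
\]
Consider the smooth map
\[
\Xi:\mathcal P\times\mathcal M\to\R^{rp},\qquad \Xi(\nu,x,V)=\Bigl(\sum_{j\ne i}V_{i,j}\,\nu(x_i,x_j)\Bigr)_{i\in[r]} .
\]
For fixed $(x,V)$ it is linear in $\nu$. It is also onto, by interpolation and because no row of $V$ vanishes. So $\Xi$ is a submersion, and $\Xi^{-1}(0)$ is empty or a manifold of dimension $\dim\mathcal P+\dim\mathcal M-rp<\dim\mathcal P$. Its projection to $\mathcal P$ has measure zero. Choose $\nu$ outside all of these countably many projections.

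Suppose that $(W,X),(W',X')\in\Omega_\kappa$ give the same $z_1,\dots,z_n$. Then $X=X'$, and
\[
\sum_{j\ne i}(w_{i,j}-w'_{i,j})\,\nu(x_i,x_j)=0\qquad\text{for all }i.
\]
If $W\ne W'$, let $V$ be the principal submatrix of $W-W'$ on its $r\ge2$ nonzero rows. By symmetry, $V$ contains all nonzero entries of $W-W'$, so it has no zero row. It has at most $\kappa r/2+\kappa r/2$ non-integer entries above the diagonal. Together with the corresponding features, it gives a zero of $\Xi(\nu,\cdot,\cdot)$ in one of the sets $\mathcal M$. This contradicts the choice of $\nu$.
\end{proof}

\section{Proof of Proposition~\ref{prop:sep}}

\begin{proof}
\textbf{Openness.} Fix intervals $I_a$ and graphs $G_a$ witnessing that $\eta$ is separating. The map $(\eta',G)\mapsto\beta^{\eta'}_{j,q}(G)$ is continuous on $\mathcal U\times K$. So goodness of a given slot is an open condition on $(\eta',G)$, and the same holds for goodness of all but at most $N$ slots. This open set contains $\{\eta\}\times K$. Since $K$ is compact, it contains $\mathcal U'\times K$ for a neighborhood $\mathcal U'$ of $\eta$.

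\medskip
\noindent\textbf{Density.} Fix $\eta\in\mathcal U$. The set
\[
Z=\{(z_j(G),z_l(G)):G\in K,\ j\ne l\}
\]
is compact, so $Z\subseteq(-B,B)^{2D}$ for some $B>1$. Let $\theta>0$. We construct a separating $\eta'$ with $\|\eta'-\eta\|\le4nB\sqrt Q\,\theta$. For small $\theta$ it lies in $\mathcal U$, and density follows.

\smallskip
\emph{Step 1: the grids.} Choose a rational $\delta>0$ so small that:
\begin{enumerate}[(a)]
\item $\sqrt d\,\delta<|x_j-x_l|$ for all $G\in K$ and $j\ne l$;
\item $|\psi^\eta(\zeta)-\psi^\eta(\zeta')|\le\theta$ whenever $\zeta,\zeta'\in Z$ and $\|\zeta-\zeta'\|_\infty\le\delta$;
\item $|G-G'|<\varepsilon$ whenever $G,G'\in K$ and $\|z_j(G)-z_j(G')\|_\infty\le\delta$ for all $j$.
\end{enumerate}
Condition (c) can be met by Proposition~\ref{prop:cloud}, since a continuous injection on a compact set has a uniformly continuous inverse.

For $q\in[Q]$, let $A_q=\delta(\Z+q/Q)$. These are pairwise disjoint sets of rationals. A \emph{type} is a pair $\tau=(q,C)$, where $C$ is a component of $(\R\setminus A_q)^d$ that meets $(-B,B)^d$. Thus $C$ is an open cube of side $\delta$, and there are finitely many types.

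Let $\mathbb F$ be the countable field generated over $\mathbb Q$ by the coefficients of $\nu$. For each type $\tau$, choose a finite set $\Gamma_\tau\subseteq\R$ such that every component of $\R\setminus\Gamma_\tau$ meeting $(-B,B)$ has length at most $\delta$. We require the sets $\Gamma_\tau$ to be pairwise disjoint and their union to be algebraically independent over $\mathbb F$. This can be arranged one point at a time, because each choice has to avoid only countably many numbers.

\smallskip
\emph{Step 2: few slots are blocked.} Call a slot $(j,q)$ \emph{blocked} at $G\in K$ if one of the following holds:
\begin{enumerate}[(1)]
\item some coordinate of $x_j$ lies in $A_q$;
\item $x_j\in C$ for a type $\tau=(q,C)$, and some coordinate of one of $z_1(G),\dots,z_n(G)$ lies in $\Gamma_\tau$.
\end{enumerate}
Call it \emph{free} otherwise. We claim that at most $N$ slots are blocked at $G$.

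Let $r_1$ and $r_2$ be the numbers of slots of the two kinds. Since the sets $A_q$ are disjoint, the slots of the first kind point to $r_1$ different entries of $X$, all of them rational. At most $\kappa n/2$ weights are non-integer. So the field $\mathbb F(W,X)$ is generated over $\mathbb F$ by at most $N-r_1$ numbers, and its transcendence degree over $\mathbb F$ is at most $N-r_1$.

The slots of the second kind have pairwise different types, because by (a) no cube contains two features. Every coordinate of every $z_l(G)$ lies in $\mathbb F(W,X)$, by \eqref{eq:phi1}. This field therefore contains $r_2$ numbers that are algebraically independent over $\mathbb F$. Hence $r_2\le N-r_1$, as claimed.

\smallskip
\emph{Step 3: the perturbation.} For $q\in[Q]$, let $O_q\subseteq\R^{2D}$ be the set of $(z,z')$ such that, for some type $\tau=(q,C)$, the first $d$ coordinates of $z$ form a point of $C$ and no coordinate of $(z,z')$ lies in $\Gamma_\tau$. This set is open. Call its components that meet $Z$ the \emph{$q$-boxes}. There are finitely many, and each is a product of open intervals of length at most $\delta$. The slot $(j,q)$ is free at $G$ exactly when $(z_j(G),z_l(G))\in O_q$ for all $l\ne j$.

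Every $G\in K$ thus has a compact neighborhood in $K$ on which the slots free at $G$ remain free. By compactness and Step 2, $K$ is a union of compact sets $Y_1,\dots,Y_s$ with the following property. For each $t$ there is a set $J_t$ of all but at most $N$ slots, each of which is free throughout $Y_t$. Call a triple $(G,j,q)$ \emph{selected} if $G\in Y_t$ and $(j,q)\in J_t$ for some $t$. The set
\[
Z_q=\{(z_j(G),z_l(G)):(G,j,q)\text{ is selected},\ l\ne j\}
\]
is a compact subset of $Z\cap O_q$.

For every $q$ and every $q$-box $b$, choose a number $c_{q,b}$ within $\theta$ of some value of $\psi^\eta_q$ on $b\cap Z$. Do this so that the whole finite family $(c_{q,b})$ is linearly independent over $\mathbb Q$. By (b), $|c_{q,b}-\psi_q^\eta|\le2\theta$ on $b\cap Z$. Define a function on $Z_q$ by
\[
(z,z')\longmapsto2(n-1)\max(\lambda,1)\,\bigl(c_{q,b}-\psi^\eta_q(z,z')\bigr)\qquad\text{for }(z,z')\in b\cap Z_q,
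\]
where $\lambda$ is the last coordinate of $z$. It is continuous because the $q$-boxes are disjoint and open, and its absolute value is at most $4nB\theta$. Extend it to $\R^{2D}$ with the same bound, by Tietze's theorem, and add it to $\eta_q$. Doing this for every $q$ gives an $\eta'$ at the stated distance from $\eta$, and by \eqref{eq:psi},
\[
\psi^{\eta'}_q=c_{q,b}\quad\text{on }b\cap Z_q .
\]

\smallskip
\emph{Step 4: selected slots are good.} For a selected triple $(G,j,q)$, we have
\begin{equation}\label{eq:code}
\beta^{\eta'}_{j,q}(G)=\sum_{l\ne j}c_{q,b_l},
\end{equation}
where $b_l$ is the $q$-box containing $(z_j(G),z_l(G))$. These sums take finitely many values $v_1,\dots,v_M$.

Suppose that selected triples $(G,j,q)$ and $(G',j',q')$ give the same value. By linear independence, $q=q'$ and the two multisets of boxes coincide. So there is a $\pi\in S_n$ with $\pi(j)=j'$ such that, for every $l\ne j$, the points $(z_j(G),z_l(G))$ and $(z_{\pi(j)}(G'),z_{\pi(l)}(G'))$ lie in the same box. Since $z_{\pi(l)}(G')=z_l((G')^\pi)$, we get
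\[
\|z_l(G)-z_l((G')^\pi)\|_\infty\le\delta\qquad\text{for all }l\in[n].
\]
By (c), $\dist(G,G')<\varepsilon$.

Take pairwise disjoint compact intervals $I_a$ with $v_a$ in the interior of $I_a$. Let $G_a$ be the graph of some selected triple with value $v_a$ in \eqref{eq:code}. Then for $G\in Y_t$, every slot in $J_t$ is good. Hence $\eta'$ is $(K,\varepsilon)$-separating.
\end{proof}

\section{Proof of Theorem~\ref{thm:rep}}

\begin{proof}
\textbf{Existence.} By Proposition~\ref{prop:sep} and Baire's theorem, some $\eta\in\mathcal U$ is $(K_R,1/k)$-separating for all nonempty $K_R$ and all integers $k\ge1$. Let $\beta=\beta^\eta$. It suffices to prove \eqref{eq:rep} for $K=K_R$. For a continuous $g:\R\to E$, write
\[
(Sg)(G)=\sum_{j,q}g(\beta_{j,q}(G)).
\]
This is a continuous invariant map. Norms of functions below are supremum norms, over $K$ or over $\R$.

We claim that for every continuous invariant $f:K\to E$ there is a continuous $g$ with
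\begin{equation}\label{eq:contract}
\|g\|\le\frac{\|f\|}{nQ},\qquad\|f-Sg\|\le\Bigl(1-\frac1{2Q}\Bigr)\|f\| .
\end{equation}
We may assume $f\ne0$. By uniform continuity and invariance, there is a $k$ such that $\dist(G,G')<1/k$ implies $\|f(G)-f(G')\|\le\|f\|/(2Q)$. Take $I_a$ and $G_a$ from Definition~\ref{def:sep} for $\varepsilon=1/k$. Let $g$ equal $f(G_a)/(nQ)$ on $I_a$, be affine between consecutive intervals, and be constant on the two remaining half-lines. This gives the first inequality.

For $G\in K$, write
\[
f(G)-(Sg)(G)=\sum_{j,q}\Bigl(\frac{f(G)}{nQ}-g(\beta_{j,q}(G))\Bigr).
\]
The good slots contribute at most $\|f\|/(2Q)$ in total. Each of the at most $N$ other slots contributes at most $2\|f\|/(nQ)$. By \eqref{eq:count}, these add up to at most $(1-1/Q)\|f\|$. This proves \eqref{eq:contract}.

Apply the claim to $f$ to get $g_0$, then to $f-Sg_0$ to get $g_1$, and so on. The norms of the remainders and of the $g_t$ decay geometrically. So $g=\sum_tg_t$ converges uniformly, is continuous, and satisfies $Sg=f$ on $K$.

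\medskip
\noindent\textbf{Optimality.} If $\kappa n$ is even, there is a $\kappa$-regular simple graph on $[n]$. Let $C$ consist of the graphs with weights in $[0,1]$ on its edges, zero weights elsewhere, and $x_i\in ie_1+[0,1/2]^d$. Then $C\subseteq\Omega_\kappa$ is a cube of dimension $N\ge2$, and its $n!$ relabelings are pairwise disjoint.

Every continuous real function on $C$ extends to a continuous invariant function on $\Omega_\kappa$: copy it to the relabelings, extend by Tietze's theorem, and average over $S_n$. If a continuous map into $(\R^{Q'})^n$ has the stated property, Theorem~\ref{thm:sternfeld} applied to its $nQ'$ coordinates on $C$ gives
\[
nQ'\ge2N+1=n(Q-1)+1 .
\]
Hence $Q'\ge Q$.
\end{proof}

\section{Proof of Corollary~\ref{cor:aug}}

\begin{proof}
We apply Theorem~\ref{thm:suff} on $\tilde\G_{n,d+1}$, where it gives width at most $n+2(d+1)$. In case (i), the function $(W,X,y)\mapsto F(W,X)$ is permutation compatible, so the theorem applies directly. In case (ii), apply it to the symmetrization \eqref{eq:sym} of the graph function
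\[
(W,X,y)\longmapsto\max\bigl(0,\,1-\|y-(1,\dots,n)\|_\infty\bigr)\,F(W,X).
\]
At $y=(1,\dots,n)$ only the identity permutation contributes, so the symmetrization equals $F(W,X)$ there. Both constructions preserve continuity.
\end{proof}

\section{Proof of Theorem~\ref{thm:repeat}}

\begin{proof}
Choose polynomials $P_0,\dots,P_{5k}$ on $\R^d$ with $P_\alpha(\gamma e_1)=\delta_{\alpha,\gamma}$ for integers $0\le\alpha,\gamma\le5k$. Define
\[
f_i(G)=\sum_{a=1}^k\sum_{b=1}^{4k}\Bigl(\sum_{j\ne i}w_{i,j}P_a(x_j)\sum_{l\ne j}w_{j,l}P_{k+b}(x_l)\Bigr)^2 .
\]

(i) In the first layer, node $j$ keeps $x_j$ and computes the $4k$ innermost sums. In the second, node $i$ computes the $4k^2$ quantities in parentheses. The third layer uses $\phi_3(h,h',w)=|h|^2/(n-1)$.

\medskip
(ii) We use the following $8k+2\le n$ nodes:
\begin{itemize}
\item two \emph{hubs} $o_+$ and $o_-$, with feature $0$;
\item nodes $(a,t,s)$ for $a\in[k]$, $t\in\{1,2\}$ and $s\in\{+,-\}$, with feature $ae_1$;
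\item nodes $v_b$ for $b\in[4k]$, with feature $(k+b)e_1$.
\end{itemize}
Any remaining nodes have feature $0$. For $U\in\R^{k\times4k}$ with $|U|=1$, we define two graphs. In both, the edge between $(a,t,s)$ and $v_b$ has weight $sU_{a,b}$. In $G(U)$, each node $(a,t,s)$ is joined to $o_s$ with weight $1$. In $G'(U)$, node $(a,1,s)$ is joined to $o_s$ and node $(a,2,s)$ to $o_{-s}$, again with weight $1$. All other weights are zero. Let $K$ be the compact set of all these graphs.

At $o_+$, the quantity in parentheses is $2U_{a,b}$ in $G(U)$ and $0$ in $G'(U)$. Hence
\begin{equation}\label{eq:gap}
f_{o_+}(G(U))=4,\qquad f_{o_+}(G'(U))=0 .
\end{equation}

Let $\Theta(U)$ list the states of $o_+$ in $G(U)$ at layers $1,\dots,L$. It is continuous and has at most $(L-1)m+1$ coordinates. Reversing all signs in the node names turns $G(U)$ into $G(-U)$. So $\Theta(-U)$ lists the states of $o_-$ in $G(U)$. Suppose that $(L-1)m+1<4k^2$. By the Borsuk--Ulam theorem, there is a $U$ for which the two hubs of $G(U)$ have equal states at every layer $0,\dots,L$.

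We show by induction that $H^{(\ell)}(G'(U))=H^{(\ell)}(G(U))$ for $\ell\le L$. This is clear for $\ell=0$; assume it for $\ell-1$. At that layer the hubs share a state $h$. The nodes $(a,1,s)$ and $(a,2,s)$ share a state $h_{a,s}$, because exchanging them is an automorphism of $G(U)$.

Since the hubs have the same state, every other node receives the same multiset of messages in the two graphs. For the hubs, put
\[
C=\sum_{j\ne o_s}\phi_\ell\bigl(h,h_j^{(\ell-1)},0\bigr),\qquad
\Delta_s=\sum_{a=1}^k\bigl(\phi_\ell(h,h_{a,s},1)-\phi_\ell(h,h_{a,s},0)\bigr).
\]
The vector $C$ does not depend on $s$. The new state of $o_s$ is $C+2\Delta_s$ in $G(U)$ and $C+\Delta_++\Delta_-$ in $G'(U)$. The hubs of $G(U)$ agree at layer $\ell$, so $\Delta_+=\Delta_-$. This completes the induction.

The output at $o_+$ is therefore the same on $G(U)$ and $G'(U)$. By \eqref{eq:gap}, the error is at least $2$ on one of them. An error below $2$ thus requires $(L-1)m\ge4k^2-1$.
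\end{proof}

\end{document}
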